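\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definitions}
\newtheorem*{assumptions*}{Assumptions}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\hCov}{\widehat{\mathrm{Cov}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ms}[1]{[\![#1]\!]}

\begin{document}

\begin{flushleft}
{\Large\textbf{Logarithmic Ensembles Make the Penalized Ensemble Kalman Filter Nearly Bayesian for Local, Detectable Non-linear Systems with Small Noise}}
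\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The penalized ensemble Kalman filter (PEnKF) of Hou, Lawrence and Hero replaces localization by an $\ell_1$ penalty on the inverse forecast covariance, so it is never told which state variables are neighbors. We prove that this algorithm, unmodified, approximates the marginals of the exact non-linear filter with logarithmically many members. The system has $p$ variables whose interactions are smooth and decay exponentially in an unknown geometry of polynomial growth. Observations are linear and local, and the initial, model and observation noises are non-degenerate Gaussians of amplitude $\varepsilon$. The system may be strongly coupled, partially observed and unstable in order $p$ directions, provided that the Kalman covariance of its linearization along the true path stays bounded with high probability. Suppose that the ensemble size $n$ and $\varepsilon^{-2}$ are both large compared with $\log(npT)$, and that the penalty is suitably chosen. Then, for each coordinate and each of $T$ cycles, the Gaussian with the ensemble's mean and variance is close to the exact posterior in expected total variation. Outside an event of small probability, the mean squared error is within a factor $1+o(1)$ of the Bayes risk. For noise of fixed size, a fixed horizon and globally bounded derivatives, we prove convergence to the infinite-ensemble filter whenever $\log(p)/n\to0$. Finally, any update that must learn the geometry from one forecast ensemble needs order $\log p$ members to be nearly optimal.

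\section{Introduction}

The ensemble Kalman filter (EnKF) \cite{evensen,burgers} is typically run with an ensemble size $n$ far below the state dimension $p$. This is made possible by localization, which requires the user to say which variables are close to each other. Hou, Lawrence and Hero \cite{hou} proposed to let the ensemble find this out. Their PEnKF computes the Kalman gain from a graphical lasso estimate of the forecast covariance. In their experiments on non-linear systems it was competitive with filters that were given the correct geometry.

Their theorem treats a single update. It uses bounds for independent samples, and it assumes that the forecast inverse covariance is sparse and incoherent. Its squared Frobenius error is of order $(s+p)\log(p)/n$, where $s$ counts the non-zero conditional correlations, and this tends to zero only if $n\gg p$. The question that motivated the method is therefore left open. When the PEnKF is cycled on a non-linear system with $n\ll p$, and is fed its own output, how close does it come to the exact Bayesian filter? We answer this question for spatially extended systems with small noise. We also identify the limit of the PEnKF over a fixed horizon when the noise is not small.

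\subsection*{Related Work}

Several results with logarithmic ensembles take the geometry as given. Tong \cite{tong} shows, for linear systems, that the error of a localized EnKF is dominated by its inflated ensemble covariance. This requires a stable localized structure, which he verifies for weak interactions. Cheng, Sanz-Alonso and Waniorek \cite{cheng} compare a block-localized filter with the Kalman filter for all time. Their dynamics are linear, noiseless and weakly coupled, and a bias proportional to the coupling remains. De Wiljes and Tong \cite{dewiljes} allow non-linear dynamics with complete and accurate observations. They bound the tracking error but not the distance to the posterior. Local particle filters do approximate posterior marginals in high dimension, given the geometry and weak interactions \cite{rebeschini}.

Thresholding needs no geometry, and it is analyzed for a single update in \cite{alghattas,alghattas2}. Chen, Sun and Wang \cite{chen} bound the multi-step error in terms of the gain errors. Their rates for the gains are derived for conditionally independent members, with a forecast covariance that is assumed bandable or sparse. For the graphical lasso, the standard bounds either carry a factor $p$ \cite{rothman} or require incoherence \cite{ravikumar}, which Loh and Wainwright \cite{loh} avoid by changing the penalty.

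In fixed dimension, the EnKF converges to its infinite-ensemble limit \cite{legland,jorgensen}, and it approximates the true filter over finite horizons for near-linear models \cite{calvello}. The small-noise efficiency of the extended Kalman filter goes back to Picard \cite{picard}. We know of no earlier result that compares a cycled EnKF with $n\asymp\log p$ members to the exact filter of a non-linear system with order $p$ growing modes, even when the geometry is given.

\subsection*{Proposed Approach}

The main difficulty is a feedback loop. A penalty $\lambda$ suppresses errors in the sample covariance only if they are smaller than $\lambda$. But the penalty itself biases the gain by an amount of order $\lambda$ or more, and this bias enters the next sample covariance. A step-by-step error bound therefore does not close.

Our proof has three parts. First, the graphical lasso localizes itself: its error is $O(\lambda)$ in every entry and decays exponentially in the hidden geometry. Second, up to a small remainder, the ensemble is a random matrix with bounded absolute row sums applied to independent noise. Such a matrix preserves entrywise sampling bounds, however it depends on the noise. Since the Kalman gain is a minimizer, the bias of the gain changes the covariance only at second order, and the loop closes. Third, an integration by parts on the space of trajectories shows that the output nearly satisfies Stein's identity under the exact posterior.

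The exponential weights in the first part are those of Combes and Thomas \cite{combes}; see \cite{jaffard,shin} for their counterparts for matrix inverses and optimal gains. Stein's method has been used for marginals of graphical models \cite{cui} and for Bernstein--von Mises theorems \cite{rosa}. Our posteriors need not be log-concave.

\subsubsection*{Outline}

Section 2 specifies the system and the algorithm. Section 3 states the results, and Section 4 gives examples. All four theorems are proved in the appendix.

\section{Background}

The state $x_t\in\R^p$ and the observation $y_t\in\R^r$, with $r\le p$, obey
\[
x_0=m_0+\varepsilon w_0,\qquad x_t=f(x_{t-1})+\varepsilon w_t,\qquad y_t=Hx_t+\varepsilon v_t\qquad(1\le t\le T),
\]
where all $w_t\sim N(0,Q)$ and $v_t\sim N(0,R)$ are independent. We take $n,p\ge3$. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ the largest absolute row sum, and $\|\cdot\|_{\max}$ the largest absolute entry.

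\begin{assumptions*}
There are constants $M,D\ge1$ such that the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item The state and observation indices carry a pseudo-metric $d$. Every ball of radius $\varrho$ contains at most $M(1+\varrho)^D$ indices, and $|H_{ki}|\le Me^{-d(k,i)}$.
\item $Q$ and $R$ are diagonal, with diagonal entries in $[1/M,M]$.
\item $f$ is $C^2$. There is a closed set $\cX\subseteq\R^p$ such that, at all points within $\ell_\infty$ distance $1$ of $\cX$,
\[
|\partial_jf_i|\le Me^{-d(i,j)},\qquad |\partial_j\partial_kf_i|\le Me^{-d(i,j)-d(i,k)}.
\]
\end{enumerate}
\end{assumptions*}

The constant $M$ can be arbitrarily large, so neither the coupling nor the non-linearity has to be weak. Positive constants $C,c,C_0,c_0,\dots$ depend only on $M$ and $D$ unless stated otherwise.

\subsection{Penalized Ensemble Kalman Filter}

For $P\succ0$ and $S\succeq0$, let
\begin{align}
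\cK(P)&=PH^T(HPH^T+R)^{-1}=(P^{-1}+H^TR^{-1}H)^{-1}H^TR^{-1},\notag\\
\Theta_\lambda(S)&=\arg\min_{\Theta\succ0}\ -\log\det\Theta+\tr(S\Theta)+\lambda\sum_{i,j}|\Theta_{ij}|.\label{glasso}
\end{align}
Each member $j=1,\dots,n$ is driven by its own independent copy $(w^j_t,v^j_t)$ of the noise. It starts at $a^j_0=m_0+\varepsilon w^j_0$, and the forecast and analysis steps are
\begin{equation}\label{member}
b^j_t=f(a^j_{t-1})+\varepsilon w^j_t,\qquad a^j_t=b^j_t+\tilde K_t\,(y_t-\varepsilon v^j_t-Hb^j_t).
\end{equation}
With $\hCov$ denoting the sample covariance over $j$, the gain is
\[
\tilde K_t=\cK\big(\Theta_\lambda(S_t)^{-1}\big),\qquad S_t=\varepsilon^{-2}\,\hCov(b_t).
\]
The outputs are the mean $\tilde x_t=\frac1n\sum_ja^j_t$ and the covariance $\varepsilon^2S^a_t=\hCov(a_t)$. This is Algorithm 1 of \cite{hou} with noise covariances $\varepsilon^2Q$, $\varepsilon^2R$ and penalty $\varepsilon^2\lambda$. It uses neither $d$ nor derivatives of $f$, and it has no added inflation or resampling.

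\subsection{Detectability along the True Path}

Given a path $x_{0:t}$, let $A_s$ be the Jacobian of $f$ at $x_{s-1}$. The Kalman filter of the tangent linear model has
\[
P^a_0=Q,\qquad P^f_s=A_sP^a_{s-1}A_s^T+Q,\qquad K_s=\cK(P^f_s),\qquad P^a_s=(I-K_sH)P^f_s .
\]
We call the path \emph{regular} if $x_s\in\cX$ and $\|P^a_s\|_2\le M$ for all $s\le t$, and we put
\[
\delta=\Pr(x_{0:T}\text{ is not regular}).
\]
The bound on $P^a_s$ is our notion of detectability. It holds whenever some linear estimator tracks the tangent linear model with error covariance at most $MI$. We make no assumption of sparsity, decay or incoherence on any filter covariance.

\section{Accuracy of the $\ell_1$ Penalized Ensemble Kalman Filter}

Write
\[
L=\log(npT),\qquad \tau=\sqrt{L/n}+\varepsilon\sqrt L,\qquad \zeta=\lambda\log^D(1/\lambda).
\]

\subsection{Implications on the Kalman Gain Matrix}

\begin{theorem}\label{gain}
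Assume (A1)--(A3). There are $C_0$ and $c_0$ such that the following holds whenever
\begin{equation}\label{window}
C_0\,\tau\le\lambda\le c_0 .
\end{equation}
On an event $\cG$ of probability at least $1-\delta-(npT)^{-4}$, for all $1\le t\le T$ and all $i,k$,
\[
|(\tilde K_t-K_t)_{ik}|\le C\min\{\lambda,e^{-c\,d(i,k)}\},\qquad \|S^a_t-P^a_t\|_{\max}\le\lambda,\qquad \|\tilde x_t-x_t\|_\infty\le C\varepsilon\sqrt L .
\]
In particular, $\|\tilde K_t-K_t\|_2\le C\zeta$ on $\cG$.
\end{theorem}

So the PEnKF finds a gain that is localized in a geometry it has never seen. For a fixed small $\lambda$, condition \eqref{window} holds as soon as $\log(npT)\le c\lambda^2\min\{n,\varepsilon^{-2}\}$. Both the dimension and the horizon can thus be exponentially large.

\subsection{Implications on the Analysis Ensemble}

Our main result compares the analysis ensemble with the exact posterior of the non-linear system. Let $\mathrm{mmse}_{t,i}$ be the infimum of $\E(m-x_{t,i})^2$ over all functions $m$ of $y_{1:t}$.

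\begin{theorem}\label{bayes}
Assume (A1)--(A3) and \eqref{window}. For every $1\le t\le T$ and every $u\in\R^p$ with $\|u\|_2=1$,
\[
\E\ d_{\mathrm{TV}}\Big(\mathrm{Law}(u^Tx_t\mid y_{1:t}),\ N\big(u^T\tilde x_t,\ \varepsilon^2u^TS^a_tu\big)\Big)\le C\|u\|_1^2\,(\zeta+\sqrt\delta).
\]
Moreover, with $\cG$ as in Theorem \ref{gain}, for every coordinate $i$,
\[
\E\big[(\tilde x_{t,i}-x_{t,i})^2\one_\cG\big]\le\big(1+C\zeta^2+C\sqrt\delta\big)\,\mathrm{mmse}_{t,i}.
\]
\end{theorem}

With $\lambda=C_0\tau$ and $\delta=0$, the relative excess risk is at most
\[
C\Big(\frac{\log(npT)}{n}+\varepsilon^2\log(npT)\Big)\log^{2D}(1/\tau).
\]
When this is small, no filter does appreciably better, whatever it knows about the geometry and however many particles it uses. The total variation bound shows that the ensemble spread is calibrated as well.

Two remarks follow from the proofs. If $f$ is affine and $\cX=\R^p$, the errors divided by $\varepsilon$ do not depend on $\varepsilon$, so the term $\varepsilon\sqrt L$ can be dropped from $\tau$. Also, the penalty enters only through a deterministic lemma. It may therefore be re-selected at each cycle from the ensemble and the available data, for instance by BIC as in \cite{hou}, provided it stays in $[\lambda,M\lambda]$.

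\subsection{Noise That Is Not Small}

At a fixed noise level the forecast distribution is not close to Gaussian, and even an infinite ensemble need not give the posterior. The natural target is then the infinite-ensemble EnKF. It consists of one member following \eqref{member} with the gain $K^\infty_t=\cK(\varepsilon^{-2}\Cov(b_t\mid y_{1:t-1}))$, and its output is $x^\infty_t=\E(a_t\mid y_{1:t})$. We absorb the noise level into $Q$ and $R$.

\begin{theorem}\label{meanfield}
Let $\varepsilon=1$, and assume (A1)--(A3) with $\cX=\R^p$. Here constants may also depend on $T$. Let $L'=\log p+(\log n)^{2D+1}$ and $C_0\sqrt{L'/n}\le\lambda\le c_0$. There is an event $\cG'$ of probability at least $1-(np)^{-2}$ such that, for all $1\le t\le T$ and all $i$,
\[
\Big\|\one_{\cG'}\sum_k|(\tilde K_t-K^\infty_t)_{ik}|\Big\|_{L^2}+\big\|\one_{\cG'}(\tilde x_{t,i}-x^\infty_{t,i})\big\|_{L^2}\le C\lambda\log^{Dt}(1/\lambda).
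\]
\end{theorem}

No detectability is needed here. With the smallest admissible $\lambda$, the bound tends to zero whenever $\log(p)/n\to0$. This is the consistency of the gain sought in \cite{hou}, now for the dependent, non-Gaussian ensemble that the algorithm produces.

\subsection{Necessary Ensemble Size}

\begin{theorem}\label{lower}
Let $p=2m+1$ with $m\ge16$, and let $t\ge1$. There are $m$ linear systems with the same $m_0,H,Q,R$, each satisfying (A1)--(A3) in its own geometry with $M=6$, $D=1$ and $\delta=0$, such that the following holds. Let $\hat x$ be any possibly randomized function of $y_{1:t}$ and of $n$ independent draws from $\mathrm{Law}(x_t\mid y_{1:t-1})$. Then, for at least one of the systems,
\[
\E(\hat x-x_{t,p})^2\ge\Big(1+\frac1{40}\min\Big\{1,\frac{\log m}{n}\Big\}\Big)\,\mathrm{mmse}_{t,p}.
\]
\end{theorem}

At $t=1$ this class of estimators contains the PEnKF with any penalty. Within the class, the term $\log(p)/n$ in the excess risk cannot be improved, apart from the factor $\log^{2D}(1/\tau)$. The theorem says nothing about methods that inspect $f$ or pool ensembles over time.

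\section{Examples}

\subsection{Lattices with Extensive Instability}

Take a graph of polynomial growth with $p/2$ vertices, and place two variables $z_i,z'_i$ at each vertex. Let
\[
f(z,z')=\big(z',\,g(z,z')\big),
\]
where $g$ has finite range and bounded continuous first and second derivatives. Only $z$ is observed. In the tangent linear model, $y_t$ estimates both $z_t$ and $z'_{t-1}$ with bounded error covariance. Applying the Jacobian of $g$ to $(y_{t-1},y_t)$, with $y_0=0$, then does the same for $z'_t$. So for $M$ large enough every path is regular with $\cX=\R^p$, and $\delta=0$ for all $p$ and $T$.

This class contains coupled standard maps. It also contains
\[
g_i(z,z')=\mu z'_i-z_i+\sum_{j\sim i}\sin(z'_j-z'_i),\qquad \mu\ge3+2\,(\text{maximum degree}).
\]
Here $\partial g/\partial z'\succeq3I$. Hence the cone of tangent vectors with $\|\dot z'\|_2\ge\|\dot z\|_2$ is invariant, and in it $\|\dot z'\|_2$ at least doubles at each step. The system has $p/2$ growing modes and half of it is unobserved, yet Theorems \ref{gain} and \ref{bayes} apply with $n$ of order $\log(pT)$ when the noise is small.

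\subsection{Lorenz 96 System}

Let $f$ be one Runge--Kutta step of length $h$ for $\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+8$, where $p\ge6$ is a multiple of three. Observe two out of every three variables, as in \cite{law}. Then (A1) and (A3) hold with $\cX=\{\|x\|_\infty\le B\}$. The unobserved block of the Jacobian is $(1-h)I+O(h^2)$ in spectral norm, so it is a contraction when $h\le h_0(B)$. Replacing the observed variables by the data therefore tracks the tangent linear model with bounded error covariance. For a suitable $M=M(B,h,Q,R)$, independent of $p$, it follows that $\delta$ is just the probability of leaving $\cX$ by time $T$. We do not estimate that probability.

\section{Discussion}

For local, detectable systems with small noise, learning the geometry costs the PEnKF only a logarithm in ensemble size, and its marginals are nearly those of the Bayesian filter. Hou, Lawrence and Hero also asked about the role of the growing and neutral modes, whose number sets the ensemble size without localization \cite{bocquet}. In our setting that number does not enter.

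Several cases remain open. Theorems \ref{gain} and \ref{bayes} need an initial uncertainty of order $\varepsilon$, and they say nothing about recovery after a rare failure, so the horizon is long but finite. All the upper bounds need non-degenerate model noise and polynomial growth, and their constants deteriorate if a fixed domain is refined. In particular, we have not verified our hypotheses for the specific experiments in \cite{hou}.

\section*{Appendix}

\begin{definition*}\leavevmode
\begin{enumerate}[label=(D\arabic*)]
\item A matrix is \emph{local} if $|B_{ij}|\le Ce^{-cd(i,j)}$. It is \emph{$\lambda$-small} if $|B_{ij}|\le C\min\{\lambda,e^{-cd(i,j)}\}$. The constants are deterministic. In each lemma, the constants in the conclusion depend only on $M$, $D$ and those in the hypothesis. We always have $\lambda\le1/e$, and we write $\ell=\log^D(1/\lambda)$, so that $\zeta=\lambda\ell$.
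\item Space-time indices $(s,i)$ carry the distance $|s-s'|+d(i,i')$, which also has polynomial growth.
\item The noise is $\xi_0=w_0$ and $\xi_s=(w_s,v_s)$, with covariance $\Xi_s$. Stacking over time gives $\xi$, with diagonal covariance $\Xi$. The noise of member $j$ is $\xi^j$, and a bar denotes the average over $j$.
\item Put $F_s=(I-K_sH)A_s$, $G_0=I$, $G_s=[\,I-K_sH,\ -K_s\,]$ and $\Phi_{t,s}=F_t\cdots F_{s+1}$, with $\Phi_{t,t}=I$. A tilde means that $\tilde K_s$ replaces $K_s$. The tangent linear error is $e_t=\sum_{s\le t}\Phi_{t,s}G_s\xi_s$.
\item For vectors $z^1,\dots,z^n$, let $\sd(z)=\max_i\hCov(z)_{ii}^{1/2}$. This is a seminorm, and $\sd(Bz)\le\|B\|_\infty\sd(z)$. Note that $\hCov(z)_{ii}=\sum_{j<j'}(z^j_i-z^{j'}_i)^2/(n(n-1))$.
\end{enumerate}
\end{definition*}

We use $\|B\|_2^2\le\|B\|_\infty\|B^T\|_\infty$ and $\|BXB^T\|_{\max}\le\|B\|_\infty^2\|X\|_{\max}$, together with three standard facts.
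\begin{enumerate}[label=(F\arabic*)]
\item Consider $n$ independent copies of a pair of $C$-Lipschitz functions of a standard Gaussian vector. For $z\ge1$, their sample covariance is within $C'(\sqrt{z/n}+z/n)$ of the true covariance with probability at least $1-6e^{-z}$. This follows from Gaussian concentration and Bernstein's inequality \cite{vershynin}.
\item For Lipschitz $g$ and $h$, $|\Cov(g(\xi),h(\xi))|\le\sum_m\Xi_{mm}\|\partial_mg\|_\infty\|\partial_mh\|_\infty$. This follows from the Gaussian covariance identity \cite[Section 2.9]{nourdin}.
\item For $\sigma>0$ and continuous $\varphi:\R\to[0,1]$, Stein's equation $\sigma^2g'(z)-zg(z)=\varphi(z)-\int\varphi\,dN(0,\sigma^2)$ has a $C^1$ solution with $\|g\|_\infty\le2/\sigma$ and $\|g'\|_\infty\le2/\sigma^2$ \cite[Section 3.3]{nourdin}.
\end{enumerate}

\begin{lemma}\label{local}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Local matrices have bounded $\|\cdot\|_\infty$ and $\|\cdot\|_2$. The product of two local matrices is local, and it is $\lambda$-small if one factor is.
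\item If $u\ge\lambda$, then $\sum_j\min\{u,e^{-cd(i,j)}\}\le Cu\ell$.
\item Let $B$ be square and local, and let $U=\mathrm{diag}(e^{-\gamma d(i,i_0)})$. For small $\gamma>0$, $\|UBU^{-1}-B\|_2\le C\gamma$.
\item If $B$ is local and $B\succeq cI$, then $B^{-1}$ is local.
\end{enumerate}
Parts (a), (c) and (d) also hold for space-time indices.
\end{lemma}

\begin{proof}
Polynomial growth gives $\sum_je^{-cd(i,j)}\le C$. With the triangle inequality this proves (a).

For (b), at most $C\ell$ indices lie within distance $(2/c)\log(1/\lambda)$ of $i$. For the others, $e^{-cd}\le\lambda e^{-cd/2}$.

In (c), the $(i,j)$ entry is at most $|B_{ij}|(e^{\gamma d(i,j)}-1)$ in absolute value, so the row and column sums are at most $C\gamma$.

For (d), part (c) with a small fixed $\gamma$ gives $\|UB^{-1}U^{-1}\|_2\le C$. The $(i_0,j)$ entry of this matrix is $(B^{-1})_{i_0j}\,e^{\gamma d(i_0,j)}$.
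\end{proof}

\begin{lemma}\label{selfloc}
Let $P\succeq cI$ be local, and let $\lambda$ be below a small constant. If $S\succeq0$ and $\|S-P\|_{\max}\le\lambda/4$, then $\Theta_\lambda(S)-P^{-1}$ and $\cK(\Theta_\lambda(S)^{-1})-\cK(P)$ are $\lambda$-small.
\end{lemma}

\begin{proof}
Write $\Theta=P^{-1}$, which is local, $\hat\Theta=\Theta_\lambda(S)$ and $\Delta=\hat\Theta-\Theta$. The optimality condition for \eqref{glasso} is
\begin{equation}\label{kkt}
\hat\Theta^{-1}=S+\lambda Z,\qquad |Z_{ij}|\le1,\qquad Z_{ij}\hat\Theta_{ij}=|\hat\Theta_{ij}|.
\end{equation}

Suppose first that $\|\Delta\|_\infty\le c_1\sqrt\lambda$, for a small constant $c_1$. The Neumann series gives
\[
\|\hat\Theta^{-1}-P+P\Delta P\|_\infty\le2\|P\|_\infty^3\|\Delta\|_\infty^2\le\lambda/4 .
\]
Hence $P\Delta P=E-\lambda Z$ with $\|E\|_{\max}\le\lambda/2$. It follows that $\|\Delta\|_{\max}\le\frac32\lambda\|\Theta\|_\infty^2\le C\lambda$. Also $Z_{ij}\Delta_{ij}\ge|\hat\Theta_{ij}|-|\Theta_{ij}|\ge|\Delta_{ij}|-2|\Theta_{ij}|$, so for every pair $i,j$,
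\begin{equation}\label{entry}
\Delta_{ij}(P\Delta P)_{ij}+\tfrac\lambda2|\Delta_{ij}|\le2\lambda|\Theta_{ij}| .
\end{equation}
Fix $i_0,j_0$. Let $U=\mathrm{diag}(e^{-\gamma d(i,i_0)})$, $V=\mathrm{diag}(e^{-\gamma d(j,j_0)})$ and $Y=U\Delta V$. By Lemma \ref{local}(c), for a small fixed $\gamma$,
\[
\sum_{i,j}U_{ii}^2V_{jj}^2\,\Delta_{ij}(P\Delta P)_{ij}=\big\langle Y,\,(UPU^{-1})\,Y\,(V^{-1}PV)\big\rangle_F\ge\|P^{1/2}YP^{1/2}\|_F^2-C\gamma\|Y\|_F^2\ge0 .
\]
Multiplying \eqref{entry} by $U_{ii}^2V_{jj}^2$ and summing therefore yields
\[
|\Delta_{i_0j_0}|\le4\sum_{i,j}e^{-2\gamma d(i_0,i)}\,|\Theta_{ij}|\,e^{-2\gamma d(j,j_0)}\le Ce^{-cd(i_0,j_0)}.
\]
So $\Delta$ is $\lambda$-small. By Lemma \ref{local}(b), $\|\Delta\|_\infty\le C\zeta\le\frac12c_1\sqrt\lambda$ for every $\lambda$ below a small constant.

To remove the supposition, let $\Delta_\theta$, for $0<\theta\le1$, be the error with input $P+\theta(S-P)\succeq0$ and penalty $\theta\lambda$. The minimizer is unique. Locally in $\theta$ it stays in a compact set of positive definite matrices, so it is continuous in $\theta$. By \eqref{kkt}, $\Delta_\theta=O(\theta)$ as $\theta\to0$ with $p$ fixed. Thus $\|\Delta_\theta\|_\infty/\sqrt{\theta\lambda}$ is continuous and tends to $0$ as $\theta\to0$. By the argument above it never lies in $(c_1/2,c_1]$. It is therefore at most $c_1/2$ at $\theta=1$.

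Finally, the difference of the gains equals $-(\hat\Theta+H^TR^{-1}H)^{-1}\Delta\,\cK(P)$. Since $\hat\Theta$ is local and $\hat\Theta\succeq cI$, both outer factors are local by Lemma \ref{local}(d).
\end{proof}

For a path $x_{0:t}$, define space-time matrices $\cB$ and $J$ by
\[
(\cB z)_0=z_0,\qquad(\cB z)_s=(z_s-A_sz_{s-1},\,-Hz_s)\quad(1\le s\le t),\qquad J=\cB^T\Xi^{-1}\cB,
\]
where $\xi$ and $\Xi$ are restricted to times up to $t$. Freeze the matrices $A_s$ and consider the linear Gaussian model they define. Its path has posterior precision $J$, and the path minus its posterior mean is $J^{-1}\cB^T\Xi^{-1}\xi$. The last block of this posterior is the Kalman filter, so
\begin{equation}\label{ls}
(J^{-1})_{tt}=P^a_t,\qquad (J^{-1}\cB^T\Xi^{-1}\xi)_t=e_t .
\end{equation}
These are algebraic identities in $(A_s)$ and $\xi$. They remain true when $A_s$ depends on $\xi$.

\begin{lemma}\label{stable}
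Let $x_{0:t}$ be regular. Then $J\succeq cI$, the matrices $P^f_t,P^a_t,K_t$ are local, $P^f_t,P^a_t\succeq cI$, and
\[
|(\Phi_{t,s})_{ij}|\le Ce^{-c(t-s)-cd(i,j)}\qquad(0\le s\le t).
\]
\end{lemma}

\begin{proof}
We have $P^f_s\succeq Q$ and $P^a_s\succeq(Q^{-1}+H^TR^{-1}H)^{-1}\succeq cI$. The gain $K_s=P^a_sH^TR^{-1}$ is bounded in spectral norm. Since $G_s[\,I,\,-H^T]^T=I$, we have $G_s\Xi_sG_s^T\succeq cI$. The identity
\[
P^a_s=F_sP^a_{s-1}F_s^T+G_s\Xi_sG_s^T
\]
and $P^a_s\preceq MI$ give $F_sP^a_{s-1}F_s^T\preceq(1-c)P^a_s$. Iterating gives $\|\Phi_{s,k}\|_2\le Ce^{-c(s-k)}$.

Every sequence $z$ satisfies $z_s=F_sz_{s-1}+G_s(\cB z)_s$, and so $z_s=\sum_{k\le s}\Phi_{s,k}G_k(\cB z)_k$. Young's convolution inequality gives $\|z\|_2\le C\|\cB z\|_2$, that is, $J\succeq cI$. As $J$ is local in space-time, so is $J^{-1}$. By \eqref{ls}, $P^a_t$ is local. The same holds at every earlier time, so $P^f_s$, $K_s$ and $F_s$ are local too.

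The norm $\max_i\sum_j|B_{ij}|e^{cd(i,j)}$ is submultiplicative. Hence $|(\Phi_{t,s})_{ij}|\le C^{t-s}e^{-cd(i,j)}$. Take the geometric mean of this bound, with a small weight, and the bound $Ce^{-c(t-s)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gain}]
Condition \eqref{window} implies $L\le n$. Let $\cG$ be the event that $x_{0:T}$ is regular and
\begin{equation}\label{good}
\|\xi\|_\infty\le C\sqrt L,\qquad\max_j\|\xi^j\|_\infty\le C\sqrt L,\qquad\|\hat\Xi-\Xi\|_{\max}\le C\sqrt{L/n},
\end{equation}
where $\hat\Xi$ is the sample covariance of the stacked vectors $\xi^1,\dots,\xi^n$. These vectors have at most $4pT$ coordinates. Gaussian tails, (F1) and a union bound give $\Pr(\cG^c)\le\delta+(npT)^{-4}$. The rest of the proof is deterministic on $\cG$.

Put $\alpha^j_s=(a^j_s-x_s)/\varepsilon$ and $\beta^j_s=(b^j_s-x_s)/\varepsilon$. Let
\[
N_s(z)=\varepsilon^{-1}\big(f(x_{s-1}+\varepsilon z)-f(x_{s-1})\big)-A_sz,\qquad \eta^j_s=N_s(\alpha^j_{s-1}).
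\]
Then $\alpha^j_0=\xi^j_0-\xi_0$, and \eqref{member} becomes
\begin{align}
\beta^j_s&=A_s\alpha^j_{s-1}+w^j_s-w_s+\eta^j_s,\label{beta}\\
\alpha^j_s&=\tilde F_s\alpha^j_{s-1}+\tilde G_s(\xi^j_s-\xi_s)+(I-\tilde K_sH)\eta^j_s.\label{alpha}
\end{align}
We have $N_s(0)=0$. By (A3), if $\|z\|_\infty,\|z'\|_\infty\le\varrho\le1/\varepsilon$, then
\begin{equation}\label{nonlin}
|N_s(z)_i-N_s(z')_i|\le C\varepsilon\varrho\sum_ke^{-d(i,k)}|z_k-z'_k| .
\end{equation}

By Lemma \ref{stable}, Lemma \ref{selfloc} applies to all the $P^f_s$ with the same constants. Our induction hypothesis is that $\tilde K_s-K_s$ is $\lambda$-small, with those constants, for $1\le s\le t$. It is empty for $t=0$. No constant below depends on $t$, $C_0$ or $c_0$, once $C_0\ge1$ and $c_0$ is small.

\emph{Step 1: stability.} The hypothesis gives $\|\tilde F_s-F_s\|_\infty\le C\zeta$. Lemma \ref{stable} gives $\|\Phi_{s,k}\|_\infty\le C_1\vartheta^{s-k}$ with a constant $\vartheta<1$. From
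\[
\tilde\Phi_{s,k}=\Phi_{s,k}+\sum_{m=k+1}^s\Phi_{s,m}(\tilde F_m-F_m)\tilde\Phi_{m-1,k}
\]
and induction on $s$, we get $\|\tilde\Phi_{s,k}\|_\infty\le C_1(\vartheta+CC_1\zeta)^{s-k}\le Ce^{-c(s-k)}$ for $k\le s\le t$. Solving \eqref{alpha} gives
\[
\alpha^j_s=W_s(\xi^j-\xi)+q^j_s,\qquad W_s\xi=\sum_{k\le s}\tilde\Phi_{s,k}\tilde G_k\xi_k,\qquad q^j_s=\sum_{k=1}^s\tilde\Phi_{s,k}(I-\tilde K_kH)\eta^j_k .
\]
The matrix $W_s$ is the same for all members, and $\|W_s\|_\infty\le C$.

\emph{Step 2: the non-linear terms.} By \eqref{good} and \eqref{nonlin},
\[
\|\alpha^j_s\|_\infty\le C_2\sqrt L+C_2\,\varepsilon\max_{k<s}\|\alpha^j_k\|_\infty^2
\]
as long as the earlier norms are at most $1/\varepsilon$. Since $\varepsilon\sqrt L\le c_0$, induction on $s$ gives
\begin{equation}\label{sup}
\|\alpha^j_s\|_\infty\le2C_2\sqrt L\qquad(s\le t).
\end{equation}
Now \eqref{nonlin}, the pairwise formula in (D5) and Minkowski's inequality give $\sd(\eta_{s+1})\le C\varepsilon\sqrt L\,\sd(\alpha_s)$. Therefore $\sd(\alpha_s)\le C+C\varepsilon\sqrt L\max_{k<s}\sd(\alpha_k)$. By induction again,
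\begin{equation}\label{spread}
\sd(\alpha_s)\le C,\qquad\sd(q_s)+\sd(\eta_{s+1})\le C\varepsilon\sqrt L\qquad(s\le t).
\end{equation}

\emph{Step 3: the sampling error.} Let $\Sigma_s=W_s\Xi W_s^T$. The sample covariance of the vectors $W_s(\xi^j-\xi)$ is $W_s\hat\Xi W_s^T$. However $W_s$ depends on the noise,
\[
\|W_s\hat\Xi W_s^T-\Sigma_s\|_{\max}\le\|W_s\|_\infty^2\,\|\hat\Xi-\Xi\|_{\max}\le C\sqrt{L/n}.
\]
With \eqref{spread} and the Cauchy--Schwarz inequality, this gives $\|S^a_t-\Sigma_t\|_{\max}\le C\tau$. If $t<T$, the same argument applies to \eqref{beta}, with the linear map $\xi\mapsto A_{t+1}W_t\xi+w_{t+1}$ in place of $W_t$. It gives
\[
\|S_{t+1}-A_{t+1}\Sigma_tA_{t+1}^T-Q\|_{\max}\le C\tau .
\]

\emph{Step 4: the bias is of second order.} We have $\Sigma_0=P^a_0$ and $\Sigma_s=\tilde F_s\Sigma_{s-1}\tilde F_s^T+\tilde G_s\Xi_s\tilde G_s^T$. Completing the square in the gain gives
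\[
\tilde F_sP^a_{s-1}\tilde F_s^T+\tilde G_s\Xi_s\tilde G_s^T=P^a_s+E_s,\qquad E_s=(\tilde K_s-K_s)(HP^f_sH^T+R)(\tilde K_s-K_s)^T .
\]
Hence $\Sigma_t-P^a_t=\sum_{s=1}^t\tilde\Phi_{t,s}E_s\tilde\Phi_{t,s}^T$. As $\|E_s\|_{\max}\le C\zeta^2$, Step 1 gives $\|\Sigma_t-P^a_t\|_{\max}\le C\zeta^2$.

Steps 3 and 4 show that $\|S^a_t-P^a_t\|_{\max}$ and, if $t<T$, $\|S_{t+1}-P^f_{t+1}\|_{\max}$ are at most $C(\tau+\zeta^2)$. This is at most $\lambda/4$ when $C_0$ is large and $c_0$ is small. Lemma \ref{selfloc} then gives the hypothesis at time $t+1$, which completes the induction. Averaging \eqref{sup} over $j$ bounds $\tilde x_t-x_t$. Lemma \ref{local}(b) bounds the row and column sums of $\tilde K_t-K_t$, and hence its spectral norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bayes}]
We may assume $\delta<1$. By \eqref{window}, $\varepsilon\le\lambda$, $n^{-1/2}\le\lambda$ and $\Pr(\cG^c)^{1/2}\le\sqrt\delta+\zeta^2$.

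\emph{Step 1: the error of the mean.} Let $X_t=(x_t-\tilde x_t)/\varepsilon=-\bar\alpha_t$ and $\rho_t=X_t-e_t$. Then $\rho_0=-\bar\xi_0$, and averaging \eqref{alpha} gives
\[
\rho_t=F_t\rho_{t-1}+(\tilde F_t-F_t)X_{t-1}+(\tilde G_t-G_t)\xi_t-\tilde G_t\bar\xi_t-(I-\tilde K_tH)\bar\eta_t .
\]
Put $\ms{z}=\max_i(\E\,z_i^2\one_\cG)^{1/2}$. Suppose a random matrix satisfies $|B_{ij}|\le B^*_{ij}$ on $\cG$, with $B^*$ deterministic. Then $\ms{Bz}\le\|B^*\|_\infty\ms{z}$ by Minkowski's inequality, with no need for independence. Lemma \ref{stable} and Theorem \ref{gain} supply such bounds. For $\tilde F_t-F_t$ and $\tilde G_t-G_t$, which are $\lambda$-small, they have $\|B^*\|_\infty\le C\zeta$.

In particular $\ms{e_t}\le C$, and clearly $\ms{\bar\xi_t}\le Cn^{-1/2}$. On $\cG$ we have $\frac1n\sum_j|\alpha^j_{t-1,k}|\le|X_{t-1,k}|+C$ by \eqref{spread}. So \eqref{nonlin} and \eqref{sup} give $\ms{\bar\eta_t}\le C\varepsilon\sqrt L\,(1+\ms{X_{t-1}})$. Solving the recursion with $\Phi_{t,s}$ yields $\ms{\rho_t}\le C\zeta(1+\max_{s<t}\ms{\rho_s})$. For small $c_0$, induction gives
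\begin{equation}\label{rho}
\ms{\rho_t}\le C\zeta\qquad(t\le T).
\end{equation}

\emph{Step 2: integration by parts.} Fix $t$ and $u$, and let $\kappa=\|u\|_1\ge1$. Let $\cY$ be generated by $y_{1:t}$ and $\xi^1,\dots,\xi^n$. The outputs $\tilde x_t$ and $S^a_t$ are $\cY$-measurable. The law of $x=x_{0:t}$ given $\cY$ is the exact posterior. For fixed data, the noise up to time $t$ is a function $\xi(x)$ of the path, with Jacobian $\cB/\varepsilon$. The posterior density $\pi$ satisfies
\[
\pi(x)\propto\exp\big(-\tfrac12\xi(x)^T\Xi^{-1}\xi(x)\big),\qquad\nabla\log\pi=-\varepsilon^{-1}\cB^T\Xi^{-1}\xi .
\]

Let $\Omega$ be the set of regular paths $x_{0:t}$. By (A3), $\|J(x)-J(x')\|_2\le C\|x-x'\|_\infty$ if $x'\in\Omega$ and $\|x-x'\|_\infty\le1$. So there is a constant $c_2\le1/2$ such that, within $\ell_\infty$ distance $2c_2$ of $\Omega$, we have $J\succeq cI$ and $J^{-1}$ is local. Let $\mathbf u=(0,\dots,0,u)$ and define
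\[
\chi=\big(1-\mathrm{dist}_\infty(x,\Omega)/c_2\big)_+,\qquad h=J^{-1}\mathbf u,\qquad Z=\chi\,h^T\cB^T\Xi^{-1}\xi,\qquad\sigma_0^2=\chi\,\mathbf u^Th .
\]
On $\cG$ we have $\chi=1$, so \eqref{ls} gives $Z=u^Te_t$ and $\sigma_0^2=u^TP^a_tu$. Everywhere, $0\le\sigma_0^2\le C$. By locality, $|Z|\le\sum_m\omega_m|\xi_m|$ with deterministic weights of total at most $C\kappa$. Hence $\|Z\|_{L^4}\le C\kappa$.

Next we bound $\dv(\chi h)$. On the support of $\chi$ we have $\|h\|_1\le C\kappa$. For space-time indices $a,b,b'$, (A3) gives
\[
|\partial_aJ_{bb'}|\le C\sum_me^{-d(m,a)-d(m,b)-d(m,b')},\qquad\text{so}\qquad\sum_{a,b}|\partial_aJ_{bb'}|\le C .
\]
Therefore
\[
|\dv h|=\Big|\sum_{a,b,b'}(J^{-1})_{ab}\,\partial_aJ_{bb'}\,h_{b'}\Big|\le C\kappa .
\]
Also $|h\cdot\nabla\chi|\le\|h\|_\infty/c_2$ almost everywhere. Thus $|\dv(\chi h)|\le C\kappa$.

Let $X=u^TX_t$, and let $g$ be $C^1$ with $g$ and $g'$ bounded. For almost all data, the vector field $\pi\,g(X)\chi h$ is locally Lipschitz and integrable, with integrable divergence. Its divergence therefore integrates to zero, which says that
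\[
\E\big[Zg(X)-\sigma_0^2g'(X)\mid\cY\big]=\varepsilon\,\E\big[g(X)\dv(\chi h)\mid\cY\big].
\]
The exceptional set of data does not depend on $g$. Put $\sigma^2=u^TS^a_tu$ and
\[
\Lambda=\E\big[\,|u^T\rho_t|\,\one_\cG+(1+|Z|)\one_{\cG^c}\mid\cY\big].
\]
On $\cG$ we have $X=Z+u^T\rho_t$, and $|\sigma^2-\sigma_0^2|\le\kappa^2\lambda$ by Theorem \ref{gain}. We conclude that
\begin{equation}\label{stein}
\big|\E\big[(Xg(X)-\sigma^2g'(X))\one_\cG\mid\cY\big]\big|\le C(\Lambda+\kappa^2\lambda)(\|g\|_\infty+\|g'\|_\infty).
\end{equation}
By \eqref{rho} and the Jensen and Cauchy--Schwarz inequalities,
\begin{equation}\label{Lam}
\E\Lambda\le C\kappa(\zeta+\sqrt\delta),\qquad\E\Lambda^2\le C\kappa^2(\zeta^2+\sqrt\delta).
\end{equation}

\emph{Step 3: total variation.} We may assume that $\kappa^2\lambda$ is below a small constant, since otherwise the claim is trivial. Then $c\le\sigma\le C$ on $\cG$. We claim that
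\[
d_{\mathrm{TV}}\big(\mathrm{Law}(X\mid\cY),N(0,\sigma^2)\big)\le C(\Lambda+\kappa^2\lambda).
\]
Where $\sigma\notin[c,C]$ we have $\Pr(\cG\mid\cY)=0$, so $\Lambda\ge1$ and the claim holds. Elsewhere, take a continuous $\varphi:\R\to[0,1]$ and insert the solution from (F3) into \eqref{stein}. The event $\cG^c$ contributes at most $\Pr(\cG^c\mid\cY)\le\Lambda$, and so
\[
\Big|\E[\varphi(X)\mid\cY]-\int\varphi\,dN(0,\sigma^2)\Big|\le C(\Lambda+\kappa^2\lambda).
\]
The supremum over $\varphi$ proves the claim. Total variation is invariant under the map $X\mapsto u^T\tilde x_t+\varepsilon X$, so \eqref{Lam} gives the first assertion.

\emph{Step 4: mean squared error.} Let $u$ be the $i$th coordinate vector. Put $\mu=\E[X\one_\cG\mid\cY]$ and $q=\Pr(\cG\mid\cY)$. Taking $g=1$ in \eqref{stein} gives $|\mu|\le C(\Lambda+\lambda)$. The error of any other estimator, divided by $\varepsilon$, is $X-b$ with $b$ measurable with respect to $\cY$. On $\{q\ge1/2\}$,
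\[
\E[X^2\one_\cG\mid\cY]-\E[(X-b)^2\one_\cG\mid\cY]=2b\mu-b^2q\le2\mu^2 .
\]
The event $\{q<1/2\}$ has probability at most $2\Pr(\cG^c)$. Since $X^2\one_\cG\le2Z^2+2\rho_{t,i}^2\one_\cG$, this event contributes at most $C(\zeta^2+\sqrt\delta)$ to $\E[X^2\one_\cG]$. With \eqref{Lam},
\[
\E[X^2\one_\cG]\le\varepsilon^{-2}\,\mathrm{mmse}_{t,i}+C(\zeta^2+\sqrt\delta).
\]
Finally, given $x_{t-1}$ and $y_{1:t}$, the state $x_t$ has covariance $\varepsilon^2(Q^{-1}+H^TR^{-1}H)^{-1}$. Hence $\mathrm{mmse}_{t,i}\ge c\varepsilon^2$, and the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{meanfield}]
Fix the true noise $\xi$, and hence the data. For a sequence of gains $\bK=(K_1,K_2,\dots)$, now arbitrary, let $a^\bK_t(\xi')$ and $b^\bK_t(\xi')$ solve \eqref{member} with these gains and with noise $\xi'$. Let $\Sigma_t(\bK)$ be the covariance of $b^\bK_t(\xi')$ for $\xi'\sim N(0,\Xi)$, and let $S_t(\bK)$ be the sample covariance of the $b^\bK_t(\xi^j)$. Both depend only on the gains before time $t$. We have $S_t=S_t(\tilde\bK)$ and $K^\infty_t=\cK(\Sigma_t(\bK^\infty))$.

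\emph{Step 1: a deterministic class of gains.} We define sets $\cL_t=\{K:|K_{ik}|\le C^{(t)}e^{-c^{(t)}d(i,k)}\}$ inductively. Suppose $K_s\in\cL_s$ for $s<t$. By the chain rule, the Jacobian of $b^\bK_t$ with respect to each $\xi'_s$ is local, uniformly in $\xi'$ and the data. By (F2), $\Sigma_t(\bK)$ is local, and clearly $\Sigma_t(\bK)\succeq Q$. So Lemma \ref{selfloc} applies to it with uniform constants. Choose $\cL_t$ to contain every such $\cK(\Sigma_t(\bK))$, together with all its $\lambda$-small perturbations with those constants. In particular $K^\infty_t\in\cL_t$.

The innovation $\nu^\bK_s(\xi')=y_s-v'_s-Hb^\bK_s(\xi')$ vanishes at $\xi'=\xi$, because that member coincides with the truth. For gains in the classes it follows that
\[
|\nu^\bK_{s,k}(\xi')|\le C\,\Gamma_k(\xi'),\qquad\Gamma_k(\xi')=\sum_{s'\le T}\sum_me^{-cd(k,m)}|\xi'_{s',m}-\xi_{s',m}| .
\]
For two such sequences, $a^\bK_s-a^{\bK'}_s=(I-K'_sH)(b^\bK_s-b^{\bK'}_s)+(K_s-K'_s)\nu^\bK_s$. Iterating this with (A3) gives
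\begin{equation}\label{lip}
|b^\bK_{t,i}(\xi')-b^{\bK'}_{t,i}(\xi')|\le C\sum_{s<t}\sum_{l,k}e^{-cd(i,l)}\,|(K_s-K'_s)_{lk}|\,\Gamma_k(\xi').
\end{equation}
The same bound holds for $a_{t,i}$, with the sum over $s\le t$.

\emph{Step 2: concentration, uniformly over the class.} The hypothesis implies $L'\le n$. So with probability at least $1-(np)^{-3}$, all coordinates of $\xi,\xi^1,\dots,\xi^n$ are at most $C\sqrt n$ in absolute value. Then $\Gamma_k(\xi^j)$, $\|\Gamma_k\|_{L^2(\xi')}$ and $\sd(b^\bK_t)$ are all at most $C\sqrt n$.

Fix $t,i,i'$, and let $\varrho$ be a large multiple of $\log n$. Form $\bK^\circ$ from $\bK$ as follows. If $d(l,\{i,i'\})\le\varrho$ and $d(l,k)\le\varrho$, round $(K_s)_{lk}$ toward zero to a multiple of $n^{-2}$. Set all other entries to zero. Then $\bK^\circ$ lies in the classes and takes at most $\exp(C\log^{2D+1}n)$ values. Moreover,
\[
\sum_{s,l,k}\big(e^{-cd(i,l)}+e^{-cd(i',l)}\big)|(K_s-K^\circ_s)_{lk}|\le Cn^{-3/2}.
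\]
By \eqref{lip}, the rounding changes coordinates $i$ and $i'$ of $b_t$ by at most $C/n$, both for each member and in $L^2(\xi')$. So it changes $S_t(\bK)_{ii'}$ and $\Sigma_t(\bK)_{ii'}$ by at most $Cn^{-1/2}$.

For fixed $\xi$ and $\bK^\circ$ the members are independent, and (F1) applies with $z=CL'$. A union bound over $t,i,i'$ and $\bK^\circ$ gives an event $\cG'$, of probability at least $1-(np)^{-2}$, on which
\[
\|S_t(\bK)-\Sigma_t(\bK)\|_{\max}\le C\sqrt{L'/n}\le\lambda/4
\]
for all $t\le T$ and all $\bK$ in the classes. By induction on $t$ and Lemma \ref{selfloc}, on $\cG'$ the matrix $\tilde K_t-\cK(\Sigma_t(\tilde\bK))$ is $\lambda$-small and $\tilde K_t\in\cL_t$.

\emph{Step 3: comparison with the infinite ensemble.} Write $\|Y\|_q=(\E|Y|^q\one_{\cG'})^{1/q}$. We show by induction on $t$ that, for every $q\ge2$,
\begin{equation}\label{mom}
\max_i\sum_k\|(\tilde K_t-K^\infty_t)_{ik}\|_q\le C_q\,\lambda\ell^{\,t}.
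\end{equation}
The variables $\|\Gamma_k\|_{L^2(\xi')}$ and $\Gamma_k(\xi^j)$ have bounded moments of every order. Take the $L^2(\xi')$ norm in \eqref{lip}, and apply H\"older's inequality with \eqref{mom} at earlier times and exponent $2q$. Since the forecast variances are bounded, every entry of $\Sigma_t(\tilde\bK)-\Sigma_t(\bK^\infty)$ has $\|\cdot\|_q\le C_q\lambda\ell^{\,t-1}$. For $t=1$ this matrix is zero. Now
\[
\cK(P)-\cK(P')=(I-\cK(P)H)\,(P-P')\,H^T(HP'H^T+R)^{-1},
\]
and for these two covariances the outer factors are local. Together with Step 2 and $\tilde K_t,K^\infty_t\in\cL_t$, this gives
\[
\|(\tilde K_t-K^\infty_t)_{ik}\|_q\le C_q\min\{\lambda\ell^{\,t-1},e^{-cd(i,k)}\}.
\]
Lemma \ref{local}(b) yields \eqref{mom}.

By \eqref{lip} for $a_t$ and \eqref{mom} with $q=4$, the mean $\tilde x_{t,i}$ is within $C\lambda\ell^{\,t}$ of $\frac1n\sum_ja^{\bK^\infty}_{t,i}(\xi^j)$ in $L^2$ on $\cG'$. Given $\xi$, the latter is an average of independent variables with mean $x^\infty_{t,i}$ and bounded variance. Its error is at most $Cn^{-1/2}\le C\lambda$.
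\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By scaling, take $\varepsilon=1$. Write $x=(z,z',x_p)\in\R^m\times\R^m\times\R$. Let $m_0=0$, let $Q$ and $R$ be identity matrices, and observe $z'$. With $\theta^2=\min\{1,\log(m)/n\}$, system $k\in\{1,\dots,m\}$ has
\[
f(z,z',x_p)=(0,\ z,\ \theta z_k).
\]
Place $z_l$, $z'_l$ and observation $l$ at the integer $l$, and place $x_p$ at $k$. Then (A1)--(A3) hold with $M=6$, $D=1$ and $\cX=\R^p$. Since $P^a_t\preceq\Cov(x_t)\preceq3I$, we have $\delta=0$.

The law of $y_{1:t}$ does not depend on $k$. The posterior mean of $x_{t,p}$ is $\mu_k=\theta y_{t,k}/3$, and $\mathrm{mmse}_{t,p}=1+2\theta^2/3\le5/3$. For $k\ne l$, $\|\mu_k-\mu_l\|_{L^2}^2=2\theta^2/3$.

The state $x_t$ is independent of $y_{1:t-1}$, so the $n$ draws are independent of the data. Each draw is Gaussian, and its only correlated pair is $(x_p,z'_k)$, with squared correlation $\theta^2/(2+2\theta^2)$. Its Kullback--Leibler divergence from the product of its marginals is therefore at most $\theta^2/2$, and that product does not depend on $k$. For uniformly random $k$, the draws thus carry at most $n\theta^2/2\le\frac12\log m$ nats about $k$. By Fano's inequality, any guess of $k$ based on them is wrong with probability at least $\frac12-\log2/\log m\ge\frac14$.

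Given the draws and any auxiliary randomness, $\hat x$ is a function of $y_{1:t}$. Guess the index $l$ for which $\mu_l$ is nearest to this function in $L^2$. When the guess is wrong, the squared distance to $\mu_k$ is at least $\theta^2/6$. So for some $k$,
\[
\E(\hat x-x_{t,p})^2-\mathrm{mmse}_{t,p}=\E(\hat x-\mu_k)^2\ge\frac{\theta^2}{24}\ge\frac{\theta^2}{40}\,\mathrm{mmse}_{t,p}.\qedhere
\]
\end{proof}

\end{document}
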